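# Necessary and Sufficient LMI Conditions for Robust Almost Global Stability of Higher-Order Attitude Control Laws on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider attitude tracking with exact cancellation of the rigid-body nonlinearities and a linear compensator of any order, driven by the chordal attitude error and the velocity error. Aslam, Khan, Haydar, Akhtar and Riaz gave matrix inequalities that are sufficient for this loop to be almost globally asymptotically stable (AGAS). We show that their conditions also imply a finite global $\mathcal L_2$ gain, with a bias term, from angular velocity disturbances to the tracking errors. We call AGAS with such a gain *robust AGAS*, and we characterize it exactly. The loop is robustly AGAS if and only if two matrices are Hurwitz and one member of an explicit sequence of linear matrix inequalities (LMIs) is feasible. The optimal values of these LMIs converge to the exact gain. The first member already certifies every compensator covered by the earlier theorem. For a family of one-state compensators with gain $k$, the earlier conditions fail whenever $k\ge144$, whereas robust AGAS holds for all $k\ge1$.

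## 1. Introduction

No continuous time-invariant feedback globally stabilizes an attitude, so smooth control laws on $\mathrm{SO}(3)$ aim at almost global asymptotic stability. Guarantees of this kind are known for geometric PID controllers [5, 8]. Higher-order compensation has been treated in the velocity loop of a cascade [6].

Aslam et al. [1] allow a general linear compensator in both the attitude and velocity loops. Their Theorem 1 proves AGAS from two matrix inequalities, and their Corollary 1 gives an LMI version. Their Lyapunov function is the chordal error function plus a quadratic form with constant coefficients. The kinematic matrix in its derivative is treated as an arbitrary contraction. When this test fails, it does not tell the designer whether the compensator or the test is at fault.

Sum-of-squares programming offers richer Lyapunov functions. Geyer et al. [4] recently gave sufficient conditions for AGAS on manifolds. They assume finitely many equilibria, whereas the undesired equilibria of the present loop form a projective plane. Parker [9] gave sufficient conditions for convergence to the equilibrium set. The polynomial converse theorems of [10, 11] concern bounded regions on which a single equilibrium is exponentially stable, so they do not cover regions containing unstable equilibria. Angeli and Efimov [2] characterize input-to-state stability with several invariant sets and no cycles. Their characterization uses smooth Lyapunov functions and does not give LMIs.

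This paper replaces the sufficient condition of [1] by an equivalence, for the same closed loop. We let the coefficients of the Lyapunov function of [1] be polynomials, and prove the following.

1. The loop is robustly AGAS if and only if two matrices are Hurwitz and the resulting LMI is feasible at some finite degree. Robust AGAS is also equivalent to a condition on the undisturbed dynamics alone (Theorem 1).
2. For a robustly AGAS loop, the LMIs give the global $\mathcal L_2$ gain to any accuracy, and every undisturbed solution converges exponentially to a single equilibrium (Theorem 1).
3. The hypotheses of [1, Theorem 1] imply an $\mathcal H_\infty$ inequality, which implies feasibility at degree zero (Corollary 1).
4. The test of [1] can impose a finite gain limit on a family of compensators that has none (Proposition 4).

Necessity refers to robust AGAS, not to AGAS alone, and we give no bound on the required degree.

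The main difficulty is that the Lyapunov rate must vanish on a surface of unstable equilibria. Uniform polynomial approximation can destroy its sign there, and certificates of strict positivity do not apply directly. We start from Willems' available storage [15] and smooth it at an arbitrarily small cost in gain, as in [12]. Near the equilibria we replace it by a family of Riccati solutions. This step is in the spirit of Bernard's smooth subsolutions for hyperbolic Aubry sets [3]. The identity $Re=e$ for the attitude error vector then reduces the problem to a strict matrix inequality.

Section 2 collects the results we quote, and Section 3 states the problem. Section 4 proves the main results, Section 5 treats the example, and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\otimes$ for the Kronecker product. For $\xi\in\mathbb R^3$, the matrix $\xi^\times$ is defined by $\xi^\times\eta=\xi\times\eta$, and $\vee$ is the inverse map. A rotation is written $R=\exp(\theta\alpha^\times)$, with $\theta\in[0,\pi]$ and $\alpha\in\mathbb S^2$. The letter $c$ denotes positive constants that may change from line to line.

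An equilibrium is AGAS if it is stable and attracts all initial states outside a set of measure zero. We use three standard results.

**Lemma 1** (Riccati equation [16, Chapter 13]). *Let $(F,G)$ be stabilizable and $\mu,\gamma>0$. Suppose that*
$$\begin{bmatrix}F&\gamma^{-2}GG^\top\\-\mu I&-F^\top\end{bmatrix}$$
*has no eigenvalue on the imaginary axis. Then there is a unique symmetric $X$ such that $F+\gamma^{-2}GG^\top X$ is Hurwitz and*
$$XF+F^\top X+\mu I+\gamma^{-2}XGG^\top X=0.$$

**Lemma 2** (Scherer and Hol [13]). *Let $g_1,\dots,g_j$ be real polynomials in $x$. Suppose that $c-|x|^2=\sigma_0+\sum_i\sigma_ig_i$ for some $c$ and some sums of squares $\sigma_i$. If a symmetric polynomial matrix $M$ is positive definite on $\{g_1\ge0,\dots,g_j\ge0\}$, then*
$$M=T_0^\top T_0+\sum_i g_iT_i^\top T_i$$
*for some polynomial matrices $T_i$.*

**Lemma 3** (Center-stable manifold [14, Theorem III.7]). *Suppose that the Jacobian of a smooth complete vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has an open neighborhood such that the initial states whose forward solutions remain in it lie in a $C^1$ submanifold of positive codimension.*

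## 3. Problem Formulation

Let $R\in\mathrm{SO}(3)$ and $\omega\in\mathbb R^3$ be the attitude and velocity tracking errors, denoted $R_e$ and $\omega_e$ in [1]. The chordal error function and its error vector are
$$\Psi=\tfrac12\operatorname{tr}(I-R)=1-\cos\theta,\qquad e=\tfrac12(R-R^\top)^\vee=(\sin\theta)\alpha .$$
With inertia $J=J^\top\succ0$ and the cancellation torque of [1], the closed loop is
$$\begin{aligned}\dot R&=R\omega^\times,\\ J\dot\omega&=u=C_Kx_K+D_\theta e+D_\omega\omega,\\ \dot x_K&=A_Kx_K+B_\theta e+B_\omega\omega,\end{aligned}\tag{1}$$
where $x_K\in\mathbb R^n$. Set $m=n+3$, $z=\operatorname{col}(\omega,x_K)$ and
$$A=\begin{bmatrix}J^{-1}D_\omega&J^{-1}C_K\\B_\omega&A_K\end{bmatrix},\qquad B=\begin{bmatrix}J^{-1}D_\theta\\B_\theta\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix}.$$
Adding an angular velocity disturbance $d$ gives
$$\dot R=R(Cz+d)^\times,\qquad \dot z=Az+Be.\tag{2}$$
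Since $|e|\le1$, solutions exist for all time. The state is $x=(R,z)$, and the error vector is $y=\operatorname{col}(e,z)$. It vanishes exactly on the set of equilibria
$$\mathcal E=\{o\}\cup\mathcal U,\qquad o=(I,0),\qquad \mathcal U=\{(\exp(\pi\alpha^\times),0):\alpha\in\mathbb S^2\}.$$
The linearization at $o$ and the transfer matrix from $e$ to $-\omega$ are
$$A_L=\begin{bmatrix}0&C\\B&A\end{bmatrix},\qquad H(s)=-C(sI-A)^{-1}B.$$

**Definition 1.** The *global gain* $\gamma_*\in[0,\infty]$ is the infimum of all $\gamma>0$ for which there is a constant $\beta$ such that
$$\int_0^T|y|^2\,dt\le\gamma^2\int_0^T|d|^2\,dt+\beta\,(1+|z(0)|^2)\tag{3}$$
for every initial state, every $T\ge0$ and every $d\in\mathcal L_2(0,T)$. The loop is *robustly AGAS* if $o$ is AGAS for (1) and $\gamma_*<\infty$.

**Problem 1.** Find LMI conditions that are necessary and sufficient for robust AGAS, and that determine $\gamma_*$.

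**Remark 1.** The input $d$ also accounts for torque disturbances and additive errors in the measurements of $e$ and $\omega$. Suppose that a signal $f$ is added to $\dot z$, and let $\dot z_f=Az_f+f$ with $z_f(0)=0$. Then $(R,z-z_f)$ solves (2) with $d=Cz_f$. Proposition 1 shows that $A$ is Hurwitz when $\gamma_*<\infty$, so the gain from $f$ is then finite as well.

## 4. Main Results

### 4.1 Attitude Error Function and Equilibria

Let $E=\tfrac12(\operatorname{tr}[R]I-R^\top)$. Along (2), we have $\dot\Psi=e\cdot(\omega+d)$ and $\dot e=E(\omega+d)$ [1]. Hence
$$\dot y=F(R)y+G(R)d,\qquad F=\begin{bmatrix}0&EC\\B&A\end{bmatrix},\qquad G=\begin{bmatrix}E\\0\end{bmatrix}.\tag{4}$$
The matrix $E$ multiplies $\alpha$ by $\cos\theta$, and acts on $\alpha^\perp$ as a rotation scaled by $\cos(\theta/2)$. Therefore
$$|\xi|^2-|E\xi|^2=|\xi|^2-|E^\top\xi|^2=\tfrac14|(I-R)\xi|^2+(e\cdot\xi)^2.\tag{5}$$

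For a function $V(R,z)$, define $\nabla V\in\mathbb R^3$ by $\nabla V\cdot\xi=\frac{d}{dt}V(R\exp(t\xi^\times),z)|_{t=0}$. Its rate along (2) is
$$\dot V=LV+\nabla V\cdot d,\qquad LV=\nabla V\cdot Cz+\partial_zV\cdot(Az+Be).$$

At $q=(R_q,0)\in\mathcal E$, the matrix $E_q=E(R_q)$ equals $I$ if $q=o$, and $-\alpha\alpha^\top$ if $q\in\mathcal U$. The differential of $y$ at $q$ therefore has range
$$\mathcal Y_q=\operatorname{range}(E_q)\times\mathbb R^m=\ker(I-R_q)\times\mathbb R^m.\tag{6}$$
Both $F(R_q)$ and $G_q=G(R_q)$ map into $\mathcal Y_q$. Let $F_q$ be the restriction of $F(R_q)$ to $\mathcal Y_q$, so that $F_o=A_L$. Schur complements give
$$\frac{\det(sI-F_q)}{\det(sI-A)}=\begin{cases}\det(sI+H(s)),&q=o,\\ s-\alpha^\top H(s)\alpha,&q\in\mathcal U.\end{cases}\tag{7}$$
If $A$ is Hurwitz, then $(F_q,G_q)$ is stabilizable on $\mathcal Y_q$, because $d=-Cz-E_qe$ gives $\dot e=-e$.

For $0<\rho<1$, let $N_\rho=\{x:|y|\le\rho\}$. This compact set has one component around $o$ and one around $\mathcal U$. On the first, put $q(x)=o$. On the second, put $q(x)=(2\alpha\alpha^\top-I,0)$, where $\alpha$ is the axis of $R$. The map $q(x)$ is smooth, $y\in\mathcal Y_{q(x)}$, and the distance from $x$ to $q(x)$ is $O(|y|)$.

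Let $X_q$ be a smooth family of symmetric operators on $\mathcal Y_q$, extended by zero on $\mathcal Y_q^\perp$, and put $W_X(x)=y^\top X_{q(x)}y$. The vector field (1) is $O(|y|)$. Thus (4) gives, with $q=q(x)$,
$$LW_X=2y^\top X_qF_qy+O(|y|^3),\qquad \nabla W_X=2G_q^\top X_qy+O(|y|^2).\tag{8}$$

**Proposition 1.** *Suppose that $\gamma_*<\infty$. Then $A$ is Hurwitz. Moreover, for $q\in\mathcal E$, $\Omega\in\mathbb R$, $\hat d\in\mathbb C^3$ and $\eta$ in the complexification of $\mathcal Y_q$,*
$$i\Omega\eta=F_q\eta+G_q\hat d\quad\Longrightarrow\quad|\eta|\le\gamma_*|\hat d|.\tag{9}$$
*In particular, no $F_q$ has an eigenvalue on the imaginary axis.*

*Proof.* Take $d=0$ and $z(0)=jz_0$. On a fixed interval, $z(t)=j\exp(At)z_0+O(1)$ as $j\to\infty$. Dividing (3) by $j^2$ gives $\int_0^T|\exp(At)z_0|^2dt\le\beta|z_0|^2$ for all $T$. Hence $A$ is Hurwitz.

Now let $\Omega\ne0$, and write $\eta=\operatorname{col}(\hat e,\hat z)$. The vector $\hat\xi=(C\hat z+\hat d)/(i\Omega)$ satisfies $E_q\hat\xi=\hat e$. Define
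$$R(t)=R_q\exp\!\big(\varepsilon\,[\operatorname{Re}(\hat\xi\exp(i\Omega t))]^\times\big).$$
Let $z$ be the periodic solution of $\dot z=Az+Be$, and put $d=(R^\top\dot R)^\vee-Cz$. This is a periodic solution of (2), with
$$y=\varepsilon\operatorname{Re}(\eta\exp(i\Omega t))+O(\varepsilon^2),\qquad d=\varepsilon\operatorname{Re}(\hat d\exp(i\Omega t))+O(\varepsilon^2).$$
Applying (3) over an increasing number of periods shows that $\int|y|^2\le\gamma_*^2\int|d|^2$ over one period. Letting $\varepsilon\to0$ proves (9) for $\Omega\neq0$.

By stabilizability, $[\,i\Omega I-F_q,\ -G_q\,]$ is onto for every real $\Omega$. Its kernel therefore depends continuously on $\Omega$, and (9) extends to $\Omega=0$. ∎

### 4.2 Lyapunov Stability Analysis

Suppose that $A$ is Hurwitz, and let $P_0\succ0$ solve $A^\top P_0+P_0A=-I$. Define
$$g(z)=\|P_0\|\,(8\|P_0B\|^2+4)-z^\top P_0z,\qquad \mathcal K=\{(R,z):g(z)\ge0\}.$$
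Wherever $g\le0$, and for every $d$,
$$\tfrac{d}{dt}(z^\top P_0z)\le-\tfrac12|z|^2+2\|P_0B\|^2\le-\tfrac14|z|^2-1\le-\tfrac14|y|^2.$$
Thus $\mathcal K$ is a compact, forward invariant neighborhood of $\mathcal E$, and it contains every solution that is bounded on $\mathbb R$. Every solution enters $\mathcal K$, and the integral of $|y|^2$ before entry is at most $4z(0)^\top P_0z(0)$. It therefore suffices to verify (3) for initial states in $\mathcal K$.

Let $b_\ell(x)$ be the vector of all monomials of degree at most $\ell$ in the entries of $R$ and $z$. Our Lyapunov candidate is
$$V=2p\Psi+(b_\ell\otimes y)^\top P\,(b_\ell\otimes y),\qquad p\in\mathbb R,\quad P=P^\top.\tag{10}$$
For $\ell=0$, this includes the candidate of [1]. With $\Xi=b_{\ell+1}\otimes\operatorname{col}(y,d)$, the *LMI of degree $\ell$* is
$$\gamma^2|d|^2-|y|^2-\dot V=\Xi^\top Q_0\Xi+g\,\Xi^\top Q_1\Xi,\qquad Q_0\succeq0,\quad Q_1\succeq0.\tag{11}$$
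The identity is required for all $(R,z,d)\in\mathrm{SO}(3)\times\mathbb R^m\times\mathbb R^3$. It amounts to finitely many linear equations in $(\gamma^2,p,P,Q_0,Q_1)$. To obtain them, express $R$ through a unit quaternion, reduce modulo the unit-norm equation and compare coefficients. Bases that vanish at the equilibria are also used in [9].

Let $\gamma_\ell$ be the infimum of the feasible $\gamma>0$, with $\gamma_\ell=\infty$ if there are none. Integrating (11) in $\mathcal K$, where $V$ is bounded, gives (3). Hence
$$\gamma_0\ge\gamma_1\ge\dots\ge\gamma_*.\tag{12}$$

The next two propositions prove the converse. Define
$$\mathcal H_\gamma[V]=LV+|y|^2+\frac{|\nabla V|^2}{4\gamma^2},$$
so that
$$\gamma^2|d|^2-|y|^2-\dot V=\Big|\gamma d-\frac{\nabla V}{2\gamma}\Big|^2-\mathcal H_\gamma[V].\tag{13}$$

**Proposition 2.** *Let $\gamma_*<\gamma<\infty$. There are $p\in\mathbb R$, $c_0>0$ and a smooth symmetric matrix function $\Pi(x)$ such that $V=2p\Psi+y^\top\Pi y$ satisfies*
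$$\mathcal H_\gamma[V]\le-c_0|y|^2\quad\text{on }\mathcal K.\tag{14}$$

*Proof.* Choose $\bar\gamma>\gamma_*$ and $1<\mu<\lambda$ with $\lambda\bar\gamma^2<\gamma^2$.

*Step 1: a Lipschitz storage function.* Define
$$S(x)=\sup_{T\ge0,\ d}\ \int_0^T(\lambda|y|^2-\gamma^2|d|^2)\,dt,\qquad x(0)=x.$$
By (3) with $\bar\gamma$, the function $S$ is nonnegative and locally bounded. Concatenating inputs gives
$$S(x(T))-S(x(0))\le\int_0^T(\gamma^2|d|^2-\lambda|y|^2)\,dt.\tag{15}$$

Only pairs $(T,d)$ with a nonnegative integral matter in the supremum. For these pairs, (3) gives
$$(\gamma^2-\lambda\bar\gamma^2)\int_0^T|d|^2dt\le\lambda\beta(1+|z(0)|^2).$$
So the $\mathcal L_2(0,T)$ norms of $d$ and $y$ are bounded, uniformly in $T$ and locally uniformly in $x$.

Take such a pair and a nearby initial state $x'=(\exp(\xi^\times)R(0),z'(0))$, with $|\xi|$ minimal. Put
$$R'(t)=\exp(\max\{1-t,0\}\,\xi^\times)R(t),\qquad \dot z'=Az'+Be(R').$$
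This solves (2) with input
$$d'=d+C(z-z')-R^\top\xi\,\mathbf 1_{[0,1]}.$$
Since $A$ is Hurwitz and $R'=R$ for $t\ge1$, the $\mathcal L_2$ norms of $y'-y$ and $d'-d$ are at most $c\operatorname{dist}(x,x')$. It follows that $S(x')\ge S(x)-c\operatorname{dist}(x,x')$. By symmetry, $S$ is locally Lipschitz.

At a point of differentiability, apply (15) with a constant input, let $T\to0$, and optimize over the input. This gives
$$\mathcal H_\gamma[S]\le-(\lambda-1)|y|^2\quad\text{almost everywhere}.\tag{16}$$

Any smooth path in $\mathcal U$ solves (2) with $y=0$ and with $d$ equal to its angular velocity. Traversing a fixed path in time $T$ costs $\int|d|^2=O(1/T)$. Since $\mathcal U$ is connected, (15) shows that $S$ is constant on $\mathcal U$.

*Step 2: a smooth function below $S$ near $\mathcal E$.* We apply Lemma 1 to $(F_q,G_q)$ on $\mathcal Y_q$. Suppose that $\operatorname{col}(\eta,\zeta)$ is an eigenvector of the block matrix with eigenvalue $i\Omega$, and put $\hat d=\gamma^{-2}G_q^\top\zeta$. Then
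$$(i\Omega I-F_q)\eta=G_q\hat d,\qquad \zeta^*(i\Omega I-F_q)=\mu\eta^*.$$
Consequently $\mu|\eta|^2=\gamma^2|\hat d|^2$. By (9) and $\mu\gamma_*^2<\gamma^2$, both $\eta$ and $\hat d$ vanish. Stabilizability then forces $\zeta=0$, a contradiction.

Lemma 1 now supplies operators $X_q$. They depend smoothly on $q$, by uniqueness and the implicit function theorem. Indeed, the derivative of the Riccati map is the Lyapunov operator of the Hurwitz operator $\tilde F_q=F_q+\gamma^{-2}G_qG_q^\top X_q$.

Put $W(x)=S(q(x))+W_X(x)$. The first term is locally constant, so (8) gives
$$\mathcal H_\gamma[W]=-(\mu-1)|y|^2+O(|y|^3).\tag{17}$$

Apply the feedback $d=\nabla W/(2\gamma^2)$ near $\mathcal E$. Let $Y_q\succ0$ solve $Y_q\tilde F_q+\tilde F_q^\top Y_q=-I$ on $\mathcal Y_q$. Then $W_Y$ is comparable to $|y|^2$, and (8) gives $\dot W_Y=-|y|^2+O(|y|^3)$. Solutions that start sufficiently close to $\mathcal E$ therefore stay close to it and satisfy $y\to0$. Along them,
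$$\dot W=\gamma^2|d|^2-\mu|y|^2+O(|y|^3).$$
Integrate this equation and compare it with (15). Since $S-W$ is continuous and vanishes on $\mathcal E$, we obtain
$$(S-W)(x(0))\ge\frac{\lambda-\mu}{2}\int_0^\infty|y|^2dt.$$
Put $c_1=(\mu-1)/2$. For small $\rho$, we conclude that $S>W$ on $N_\rho\setminus\mathcal E$, and that $\mathcal H_\gamma[W]\le-c_1|y|^2$ on $N_\rho$.

*Step 3: patching and smoothing.* Choose $\delta>0$ with $S-W>\delta$ on $\{\rho/2\le|y|\le\rho\}$. Define $S_1=\max\{S,W+\delta\}$ on $N_\rho$, and $S_1=S$ elsewhere. This function is locally Lipschitz, and it equals $W+\delta$ on $N_{3\sigma}$ for some $\sigma>0$. Almost everywhere, its differential is that of $S$ or that of $W$. Hence
$$\mathcal H_\gamma[S_1]\le-c_1|y|^2\quad\text{almost everywhere}.$$

Let $S^\varepsilon(R,z)$ be the average of $S_1(\Theta R,z+z')$ against a smooth probability density in $(\Theta,z')$, supported within distance $\varepsilon$ of $(I,0)$. Both $\nabla$ and $\partial_z$ commute with this averaging. The expression $\mathcal H_\gamma$ is convex in these derivatives and continuous in $x$. Jensen's inequality and the local Lipschitz bound therefore give
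$$\mathcal H_\gamma[S^\varepsilon]\le-c_1|y|^2+o(1)$$
uniformly on $\mathcal K$ as $\varepsilon\to0$. Moreover, $S^\varepsilon\to S_1$ in $C^1(N_{2\sigma})$.

Take a smooth cutoff $\chi$ that equals one on $N_\sigma$ and is supported in $N_{2\sigma}$. The function $V=\chi S_1+(1-\chi)S^\varepsilon$ is smooth and equals $W+\delta$ on $N_\sigma$. Outside $N_\sigma$ we have $|y|>\sigma$, so the errors can be absorbed. For small $\varepsilon$, (14) holds with $c_0=c_1/2$.

*Step 4: the form of $V$.* Subtract a constant so that $V(o)=0$, and let $4p$ be the value of $V$ on $\mathcal U$. Near $o$ and near $\mathcal U$, respectively,
$$V-2p\Psi=W_X-\frac{2p|e|^2}{1+\cos\theta},\qquad V-2p\Psi=W_X+\frac{2p|e|^2}{1-\cos\theta}.$$
Both expressions have the form $y^\top\Pi y$ with $\Pi$ smooth. Away from $\mathcal E$, we can take $\Pi=(V-2p\Psi)|y|^{-2}I$. A partition of unity combines these choices. ∎

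**Proposition 3.** *If $\gamma_*<\gamma<\infty$, then (11) is feasible with this $\gamma$ for some $\ell$.*

*Proof.* Extend the matrix $\Pi$ of Proposition 2 smoothly to $\mathbb R^{9+m}$. Approximate it and its first derivatives on $\mathcal K$, to within $\varepsilon$, by a symmetric polynomial matrix. The vectors $\nabla V$ and $\partial_zV$ are $O(|y|)$ on $\mathcal K$, and they change by at most $c\varepsilon|y|$. Thus $\mathcal H_\gamma[V]$ changes by at most $c\varepsilon|y|^2$. After reducing $c_0$, we may assume that (14) holds with $\Pi$ polynomial. Then $V$ has the form (10).

Both $\nabla V$ and $\partial_zV$ are now polynomial matrices multiplied by $y$. Hence
$$-\mathcal H_\gamma[V]=y^\top M(x)y$$
for a symmetric polynomial matrix $M$. This matrix need not be positive definite, because $y$ is determined by $x$. To correct this, define
$$Z(x)=|y|^2I-yy^\top+\begin{bmatrix}(I-R)^\top(I-R)&0\\0&0\end{bmatrix}\succeq0.$$
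Since $Re=e$, we have $Zy=0$.

We claim that $M(x)$ is positive definite on $\ker Z(x)$ for every $x\in\mathcal K$. If $x\notin\mathcal E$, the kernel is spanned by $y$, and (14) applies. If $x=q\in\mathcal E$, the kernel is $\mathcal Y_q$ by (6). For $\eta\in\mathcal Y_q$, choose a curve through $q$ along which $y=t\eta+o(t)$. Dividing (14) by $t^2$ and letting $t\to0$ gives $\eta^\top M(q)\eta\ge c_0|\eta|^2$. This proves the claim.

It follows that $M+jZ\succ0$ on $\mathcal K$ for some integer $j$. Otherwise there are $x_j\in\mathcal K$ and unit vectors $\eta_j$ with $\eta_j^\top(M(x_j)+jZ(x_j))\eta_j\le0$. A limit point $(x,\eta)$ then satisfies $Z(x)\eta=0$ and $\eta^\top M(x)\eta\le0$, contradicting the claim.

Describe $\mathcal K$ by $g\ge0$, $R^\top R=I$ and $\det R=1$, writing each scalar equation as two inequalities. The hypothesis of Lemma 2 follows from $\operatorname{tr}(R^\top R)=3$ and $P_0\succ0$. Thus
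$$M+jZ=T_0^\top T_0+gT_1^\top T_1\quad\text{on }\mathrm{SO}(3)\times\mathbb R^m.$$
Using $Zy=0$ and (13), we obtain
$$\gamma^2|d|^2-|y|^2-\dot V=\Big|\gamma d-\frac{\nabla V}{2\gamma}\Big|^2+|T_0y|^2+g\,|T_1y|^2.$$
For large $\ell$, this is (11). ∎

The theorem will also involve the following property of the undisturbed system.

> **(T)** Every solution of (1) that is bounded on the whole real line either is an equilibrium in $\mathcal U$ or converges to $o$ as $t\to\infty$.

**Lemma 4.** *Suppose that $o$ is stable. Let $\mathcal D$ be a closed set containing all solutions of (1) that are bounded on $\mathbb R$. If a $C^1$ function $V$ is constant on $\mathcal U$ and satisfies $LV<0$ on $\mathcal D\setminus\mathcal E$, then (T) holds.*

*Proof.* Take such a solution that is not an equilibrium in $\mathcal E$. Then $V$ strictly decreases along it. Its backward and forward limit sets are connected and invariant, and $V$ is constant on each, so both lie in $\mathcal E$. Stability excludes $o$ as the backward limit, so the backward limit set lies in $\mathcal U$. The value of $V$ on the forward limit set is strictly smaller, so that set is $\{o\}$. ∎

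**Theorem 1.** *For the closed loop (1), with any $J\succ0$ and any compensator matrices, the following are equivalent.*

*(i) The loop is robustly AGAS.*

*(ii) The matrices $A$ and $A_L$ are Hurwitz, and the LMI (11) is feasible for some $\ell$.*

*(iii) The matrices $A$ and $A_L$ are Hurwitz, property (T) holds, and*
$$\alpha^\top H(i\Omega)\alpha\ne i\Omega\qquad\text{for all }\alpha\in\mathbb S^2,\ \Omega\in\mathbb R.\tag{18}$$

*Under these conditions:*

1. *The bounds $\gamma_\ell$ converge monotonically to $\gamma_*$.*
2. *Every solution of (1) converges exponentially to a single point of $\mathcal E$.*
3. *The Jacobian at every point of $\mathcal U$ has a positive real eigenvalue.*
4. *The initial states not attracted to $o$ form a closed set of measure zero.*

*Proof.* *(i) ⇒ (ii).* By Proposition 1, $A$ is Hurwitz and $A_L$ has no eigenvalue on the imaginary axis. Since $o$ is stable, $A_L$ is Hurwitz. Proposition 3 gives feasibility.

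*(ii) ⇒ (iii).* By (12), $\gamma_*<\infty$. Proposition 1 and (7) give (18). The function $V$ in (11) equals $4p$ on $\mathcal U$ and satisfies $LV\le-|y|^2$ on $\mathcal K$. Lemma 4 gives (T).

*(iii) ⇒ (i).* We first prove that $\gamma_*<\infty$. By (7), no $F_q$ has an eigenvalue on the imaginary axis. Splitting $F_q$ into stable and antistable parts gives a symmetric $X_q$ with $X_qF_q+F_q^\top X_q\prec-3I$ on $\mathcal Y_q$. This condition is open, and it is convex in $X_q$. A partition of unity therefore gives a smooth family of solutions. Also $X_o\succ0$, because $A_L$ is Hurwitz. By (8), for small $\rho$,
$$\dot W_X\le-|y|^2+c|d|^2\quad\text{on }N_\rho.\tag{19}$$

We claim that there are $\varepsilon,\Gamma>0$ such that every solution of (2) in $\mathcal K$ satisfies
$$\int_0^T|d|^2dt\le\varepsilon\quad\Longrightarrow\quad\int_0^T|y|^2dt\le\Gamma.\tag{20}$$
If not, there are solutions $x_j$ on $[0,T_j]$ with $\int|d_j|^2\to0$ and $\int|y_j|^2\to\infty$. By (19), any single time interval spent in $N_\rho$ contributes a uniformly bounded amount to $\int|y_j|^2$.

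Since $X_o\succ0$, (19) also gives an open neighborhood $\mathcal O$ of $o$ such that, for large $j$, the solution $x_j$ stays in $N_\rho$ once it has reached the closure of $\mathcal O$. Truncating at that time, we may assume that $x_j$ avoids $\mathcal O$.

Split $[0,T_j]$ into three consecutive intervals with equal integrals of $|y_j|^2$. Their lengths tend to infinity, because $y$ is bounded on $\mathcal K$. For large $j$, the middle interval contains a time $t_j$ with $x_j(t_j)\notin N_\rho$. Pass to a subsequence with $x_j(t_j)\to\bar x\notin\mathcal E$. By Grönwall's inequality, $x_j(t_j+\cdot)$ converges locally uniformly on $\mathbb R$ to the solution of (1) through $\bar x$. That solution remains in $\mathcal K\setminus\mathcal O$ for all time, which contradicts (T). This proves (20).

Cutting $[0,T]$ into intervals of disturbance energy at most $\varepsilon$ now gives
$$\int_0^T|y|^2dt\le\Gamma+\frac\Gamma\varepsilon\int_0^T|d|^2dt.$$
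Thus $\gamma_*<\infty$. It remains to prove statements 1–4, since statement 4 and the stability of $o$ give AGAS.

*Statement 1.* This follows from (12) and Proposition 3.

*Statement 2.* Let $d=0$, and take $V$ from (11). We have $y\in\mathcal L_2$, and $|\dot y|\le c|y|$ by (4). Hence
$$|y(t)|^2\le c\int_t^{t+1}|y|^2\longrightarrow0.\tag{21}$$
The solution therefore approaches one component of $\mathcal E$. Let $V_\infty$ be the value of $V$ there. For large $t$, (10) and (11) give
$$\int_t^\infty|y|^2\le V-V_\infty\le c|y|^2\le-c\dot V.$$
So $V-V_\infty$ decays exponentially, and by (21) so does $y$. The velocity of the state is $O(|y|)$, so the state converges exponentially to a point.

*Statement 3.* By (18), $\alpha^\top H(0)\alpha$ is nonzero and has constant sign on $\mathbb S^2$. By (7), $\det H(0)=\det(-A_L)/\det(-A)>0$. If the sign were negative, $H(0)$ would be a Hurwitz $3\times3$ matrix, and its determinant would be negative. The sign is therefore positive.

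Consequently $s-\alpha^\top H(s)\alpha$ is negative at $s=0$ and tends to $+\infty$ as $s\to+\infty$. It has a positive root, which is an eigenvalue of $F_q$ by (7). By (4) and (6), $F_q$ is a quotient of the Jacobian at $q$, so the Jacobian has this eigenvalue too.

*Statement 4.* Cover $\mathcal U$ by finitely many of the neighborhoods in Lemma 3. A solution not attracted to $o$ converges to a point of $\mathcal U$, so it eventually remains in one of them. Its initial state lies in the preimage of one of finitely many null sets under the flow at an integer time. These preimages form a countable family of null sets. The exceptional set is closed because the region of attraction of $o$ is open. ∎

**Remark 2.** Condition (iii) identifies what separates robust AGAS from AGAS. An AGAS loop can fail the test only through an eigenvalue of $A$ or of some $F_q$ on the imaginary axis, or through a solution violating (T), such as an unstable periodic orbit. An eigenvalue of $A$ with positive real part is already incompatible with AGAS, since $|e|\le1$ then leaves an open set of unbounded solutions.

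### 4.3 Constant Lyapunov Coefficients

We now locate the result of [1] in the sequence (11). The intermediate condition is an analogue of the classical frequency criteria for pendulum-like systems [7].

**Corollary 1.** *Suppose that $A$ is Hurwitz and that, for some $\kappa>0$,*
$$\left\|\frac{H(s)-\kappa I}{s+\kappa}\right\|_\infty<1.\tag{22}$$
*Then condition (ii) holds with $\ell=0$, so all conclusions of Theorem 1 hold. The hypotheses of [1, Theorem 1] imply those of this corollary.*

*Proof.* Let $\Delta=(H-\kappa I)/(s+\kappa)$. The matrix $sI+H=(s+\kappa)(I+\Delta)$ is nonsingular in the closed right half-plane. By (7), $A_L$ is Hurwitz.

Consider the linear system $\dot e=\nu$, $\dot z=Az+Be$, with input $\nu+\kappa e$ and output $\omega+\kappa e$. Its state matrix is Hurwitz and its transfer matrix is $-\Delta$. The strict bounded real lemma [16] gives $P_1\succ0$ and $\varepsilon>0$ such that, for all $y$ and $\nu$,
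$$2y^\top P_1\operatorname{col}(\nu,Az+Be)+|\omega+\kappa e|^2-|\nu+\kappa e|^2\le-\varepsilon|y|^2.$$
Take $V=2\kappa\Psi+y^\top P_1y-\kappa|e|^2$, and substitute $\nu=E\omega$. Then $-LV-\varepsilon|y|^2$ equals $|\omega|^2-|E\omega|^2$ plus a positive semidefinite quadratic form in $(y,E\omega)$. By (5), it is a sum of squares of linear forms in $b_1\otimes y$.

Moreover, $\nabla V=2\kappa e+E^\top Ny$ for a constant matrix $N$, and
$$8\kappa^2|e|^2+2|Ny|^2-|\nabla V|^2=|2\kappa e-E^\top Ny|^2+2(|Ny|^2-|E^\top Ny|^2).$$
Thus $c|y|^2-|\nabla V|^2$ is a sum of squares of the same kind for some $c$. Scale $V$ so that $\varepsilon=2$. For large $\gamma$, (13) then gives (11) with $\ell=0$ and $Q_1=0$.

For the last assertion, the Lyapunov function of [1] is $2p\Psi+y^\top Py$, where $p>0$ and the $z$-block of $P$ is positive definite. In the notation of [1], the terms of its rate that contain $\nu=\dot e$ are $2\nu\cdot P_{31}^\top x_K$ and $2\nu\cdot P_{21}^\top J\omega$. Bound them by Young's inequality with the weights $\tau_1$ and $\tau_2$ of [1]. With $\tau=\tau_1+\tau_2$, the hypothesis $\mathcal M_1\prec0$ of [1] gives
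$$2p\,e\cdot\omega+2y^\top P\operatorname{col}(\nu,Az+Be)+\tau(|\omega|^2-|\nu|^2)\le y^\top\mathcal M_1y<0$$
for all $y\ne0$ and all $\nu$.

Taking $e=\nu=0$ shows that $A$ is Hurwitz. In the Hermitian extension of the inequality, take $e\neq0$, $z=(i\Omega I-A)^{-1}Be$ and $\nu=i\Omega e$. The term containing $P$ vanishes. With $\kappa=p/\tau$, the remaining terms give
$$|(H(i\Omega)-\kappa I)e|^2<(\Omega^2+\kappa^2)|e|^2.$$
Since $\Delta$ vanishes at infinity, (22) follows. ∎

## 5. Case Study

The roll and pitch loops of a multicopter are usually faster than its yaw loop. Condition (22) uses one scalar $\kappa$ for all three axes, so the test of [1] can limit the ratio of their bandwidths. The following example shows that such a limit can be entirely an artifact of the test.

### 5.1 Controller Design

For any $J\succ0$ and $k\ge1$, consider the compensator with scalar state $w$ given by
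$$\dot w=-w-e_3,\qquad u=J\begin{bmatrix}-4k\omega_1-4k^2e_1\\-4k\omega_2-4k^2e_2\\-\omega_3+w/8\end{bmatrix}.\tag{23}$$
Roll and pitch use critically damped PD control with natural frequency $2k$. The yaw error passes through a first-order filter. We have
$$H(s)=\operatorname{diag}\Big(\frac{4k^2}{s+4k},\ \frac{4k^2}{s+4k},\ \frac1{8(s+1)^2}\Big).$$

### 5.2 Stability Analysis

**Proposition 4.** *The compensator (23) makes the loop robustly AGAS for every $k\ge1$, so (11) is feasible at some degree. For $k\ge144$, the hypotheses of [1, Theorem 1] cannot be satisfied.*

*Proof.* At $\Omega=0$, condition (22) requires $k<2\kappa$. At $\Omega=\sqrt2$, we have $\operatorname{Re}H_{33}(i\Omega)=-1/72$, so it requires $\kappa<72$. Corollary 1 proves the second assertion.

For the first assertion, we verify (iii). The matrix $A$ is Hurwitz, and $A_L$ has the Hurwitz characteristic polynomial $(s+2k)^4(s^3+2s^2+s+\frac18)$. The diagonal entries of $H(i\Omega)$ are positive at $\Omega=0$ and have negative imaginary parts for $\Omega>0$. Together with conjugate symmetry, this gives (18). It remains to prove (T).

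Put $\bar e=(e_1,e_2)$, $a=(\omega_1,\omega_2)/k$ and $v=8\omega_3$. Then
$$\dot a=-4k(a+\bar e),\qquad \dot v=w-v,\qquad \dot w=-w-e_3.$$
We regard $\dot v$ and $\dot w$ as functions of the state. A solution bounded on $\mathbb R$ satisfies $|w|\le1$ and $|v|\le1$, by variation of constants. We may therefore work on $\mathcal D=\{|v|\le1\}$.

Define $\phi=\frac12(1-R_{33})$ and $\psi=\frac12(R_{32},-R_{31})$. Rodrigues' formula gives
$$\phi=\tfrac12(1-\cos\theta)(\alpha_1^2+\alpha_2^2),\qquad \psi=\tfrac12\bar e+\tfrac12(1-\cos\theta)\alpha_3(\alpha_2,-\alpha_1).$$
Hence $\phi e_3^2\le|\bar e|^2$ and $\psi\cdot\bar e=\frac12|\bar e|^2$. Orthogonality of $R$ gives $|\psi|^2=E_{31}^2+E_{32}^2=\phi(1-\phi)\le\phi$. The kinematics give
$$\dot\phi=k\,\psi\cdot a,\qquad \dot\psi=\tfrac k2R_{33}\,a+\tfrac v8(\psi_2,-\psi_1),$$
and
$$|\dot e_3|\le k\sqrt\phi\,|a|+\tfrac18|v|,\qquad |\dot{\bar e}|\le k|a|+\tfrac18|v|.$$

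Consider $V=V_1+V_2+V_3$, where
$$\begin{aligned}V_1&=8\Psi+vw+\tfrac58|a|^2+\tfrac34a\cdot\bar e,\\ V_2&=\dot v^2+\dot w^2,\\ V_3&=k\Phi w^2,\qquad \Phi=\phi+\tfrac14\psi\cdot a+\tfrac1{32}|a|^2.\end{aligned}$$
The first two terms have constant coefficients. The third has a state-dependent coefficient, which (10) permits and the candidate of [1] does not.

Direct differentiation gives
$$\dot V_1\le\dot v^2-v^2-3k|\bar e|^2-\tfrac{17}4k|a|^2+\tfrac3{32}|a||v|.\tag{24}$$

Since $\sqrt\phi\,|\dot w|\le\sqrt\phi\,|w|+|\bar e|$, Young's inequality gives
$$2\sqrt\phi\,|\dot w||a|\le\tfrac13\phi w^2+|\bar e|^2+4|a|^2.$$
Using $\ddot v=\dot w-\dot v$ and $\ddot w=-\dot w-\dot e_3$, we obtain
$$\dot V_2\le-\dot v^2-(\dot v-\dot w)^2-\dot w^2+\tfrac14|v||\dot w|+k\big(\tfrac13\phi w^2+|\bar e|^2+4|a|^2\big).\tag{25}$$

For the third term, note that $\frac12\phi\le\Phi\le\frac32\phi+\frac1{16}|a|^2$. On $\mathcal D$, and for $k\ge1$,
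$$\begin{aligned}\dot\Phi&\le-\tfrac k2|\bar e|^2-\tfrac k4a\cdot\bar e-\tfrac k8|a|^2+\tfrac1{32}\sqrt\phi\,|a|\\&\le-\tfrac{3k}{32}|a|^2+\tfrac1{32}\sqrt\phi\,|a|\ \le\ \tfrac1{384}\phi\ \le\ \tfrac13\Phi.\end{aligned}$$
Since $2w\dot w\le e_3^2-w^2$, it follows that
$$\dot V_3\le k\Phi\big(e_3^2-\tfrac23w^2\big)\le k\big(\tfrac32|\bar e|^2+\tfrac1{16}|a|^2-\tfrac13\phi w^2\big).\tag{26}$$

Adding (24)–(26) cancels the terms in $\phi w^2$. Young's inequality for the two remaining products gives
$$\dot V\le-\tfrac34v^2-\tfrac34\dot w^2-(\dot v-\dot w)^2-\tfrac k2|\bar e|^2-\tfrac k8|a|^2.$$
The right-hand side vanishes only when $y=0$, and $V=16$ on $\mathcal U$. Lemma 4 gives (T), and Theorem 1 completes the proof. ∎

## 6. Conclusion

For linear compensators driven by the chordal attitude error, with exact cancellation, robust AGAS is equivalent to two Hurwitz conditions and the feasibility of an LMI of some finite degree. The same LMIs determine the global $\mathcal L_2$ gain in the limit. The theorem of [1] is covered at degree zero, and the case study shows that its conservatism in gain is unbounded.

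The LMIs grow quickly with the degree and the compensator order. We have no bound on the required degree, so infeasibility at one degree is inconclusive. Such bounds, and an exact test for AGAS without the finite-gain requirement, remain open.
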